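# The Price of Removing Non-Degeneracy from Robust Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Schramm and Shi decompose order-4 tensors under adversarial noise of spectral norm about $\kappa^2$, where $\kappa$ measures the algebraic non-degeneracy of the components. We determine how far this requirement can be relaxed.

With their other condition numbers held constant, the optimal noise tolerance is $\Theta(\kappa)$. Beyond it, even a list that approximates one component can require $\exp(\Omega(\sqrt d))$ vectors.

If each component is visible in its own slice of the centered tensor, as orthonormal and random components are, then $\kappa$ can be dropped altogether. A spectral algorithm lists all components in quasi-polynomial time, under any noise weaker than a single component. Its accuracy is optimal. For bounded centered tensors its list size is $d^{O(\log d)}$, and a noiseless tensor of rank about $d^2/4$ shows that this is optimal too.

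The algorithm rests on a covering theorem for all symmetric 4-tensors. This theorem also approximates the injective norm in quasi-polynomial time, with error $\varepsilon$ times the spectral norm.

## 1 Introduction

In robust tensor decomposition we receive a symmetric tensor
$$T=T_0+E,\qquad T_0=\sum_{i\le n}a_i^{\otimes4},$$
and look for the unit vectors $a_i\in\mathbb R^d$. All we know about the noise is a bound on $\|E\|$, the spectral norm of its $d^2\times d^2$ reshaping. Hopkins, Schramm and Shi [HSS19] gave a fast spectral algorithm that allows $n$ to be of order $d^2$. Its guarantee involves three condition numbers.

**Definition 1.1.** Let $\sigma$ be the least eigenvalue of the Gram matrix of the $a_i^{\otimes2}$, and $\mu$ the largest eigenvalue of the Gram matrix of the $a_i^{\otimes3}$. Let $P_{2,3}$ exchange the second and third tensor modes. Let $\kappa$ be the largest number such that
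$$\tfrac12\|y-P_{2,3}y\|\ge\kappa\|y\|\quad\text{for all } y=\sum_i a_i\otimes a_i\otimes c_i\text{ with }c_i\perp a_i .$$

When $\|E\|\ll\sigma^7\kappa^2/\mu$, their algorithm returns a list of vectors that approximates most components. It gives no guarantee when $\kappa=0$. We ask what the best possible dependence on $\kappa$ is, and what it costs to do without $\kappa$.

### 1.1 Our results

In each of our lower bounds the input $T$ is fixed and the hidden components are random. The output of any algorithm is then independent of the components. A bound for one vector $b$ therefore extends to lists by a union bound, whatever the running time.

**The dependence on $\kappa$.** The tolerance cannot be better than linear in $\kappa$.

**Theorem 1.2.** Let $m\ge16$ be a power of $4$ and let $m^{-1/4}\le\varepsilon\le\frac12$. There are $d,n=\Theta(m^2)$, a symmetric tensor $T$ over $\mathbb R^d$, and random unit vectors $a_1,\dots,a_n$ that always satisfy
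$$\kappa\ge\varepsilon/7,\qquad\sigma\ge1/4,\qquad\mu\le2,\qquad\|T-T_0\|\le26\varepsilon .$$
For every unit vector $b$ and every $\tau>0$,
$$\Pr\big[\max_i|\langle b,a_i\rangle|\ge3\varepsilon+\tau\big]\le2n\,e^{-(m-2)\tau^2/2}.$$

Linear tolerance is attainable, so the threshold is $\Theta(\kappa)$ for constant $\sigma,\mu$ and $\kappa\gtrsim d^{-1/8}$.

**Proposition 1.3.** Given $T$, $\varepsilon\in(0,1)$, a bound $\eta\ge\|E\|$, and bounds $\kappa,\sigma>0$ and $\mu$, one can compute a list of unit vectors in time $d^{\mathrm{poly}(\mu/(\sigma\varepsilon))}$. With probability $0.99$, every $a_i$ has a listed $b$ with $\sin\angle(a_i,b)\le16\sqrt\mu\,\eta/(\kappa\sigma)+\varepsilon$.

**Dropping $\kappa$.** Regard $T$ as an operator on $d\times d$ matrices, and call $T_x=T(xx^\top)$ the *slice* of $T$ at a unit vector $x$. Our main theorem covers the significant eigenvectors of all slices at once. It assumes nothing about rank.

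**Theorem 1.4 (Covering theorem).** Given a nonzero symmetric 4-tensor $T$ and $\varepsilon\in(0,1)$, a randomized spectral algorithm outputs a list of unit vectors in time $d^{\mathrm{poly}(1/\varepsilon)\log d}$. With probability $0.99$ the following holds for all unit $x$ simultaneously. Every unit vector in the span of the eigenvectors of $T_x$ with eigenvalue at least $\varepsilon\|T\|$ is within distance $\varepsilon$ of the list.

An overcomplete tensor has a large eigenvalue near the identity matrix. We remove it by passing to the *harmonic part* $T^\circ$, which is $T$ with its traces subtracted (Section 3).

**Definition 1.5.** The components are *$(C,\xi)$-visible with strength $\lambda>0$* if
$$\|T_0^\circ\|\le C\lambda\qquad\text{and}\qquad\|(T_0^\circ)_{a_i}-\lambda a_ia_i^\top\|\le\xi\lambda\quad\text{for all }i.$$

Orthonormal components are $(O(1),o(1))$-visible with strength $1$. Up to $d^2\,\mathrm{polylog}\,d$ random components are $(\mathrm{polylog}\,d,o(1))$-visible with strength $1$ (Section 8). This range includes ranks at which $\sigma=0$.

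**Theorem 1.6.** Suppose the components are $(C,\xi)$-visible with strength $\lambda$, where $C\ge1$, and $\|E\|\le\eta\lambda$ with $\eta<1$. In time $d^{\mathrm{poly}(C/\varepsilon)\log d}$ one can compute a list that, with probability $0.99$, contains for every $i$ a unit vector $b$ with
$$\langle a_i,b\rangle^4\ge1-\eta^2-4\xi-\varepsilon-O(d^{-1/2}).$$

Neither the $\log d$ in the exponent nor the accuracy $1-\eta^2$ can be improved.

**Theorem 1.7.**

(a) For every large $d$ that is a power of $16$, there is a tensor $T$ with a random *exact* decomposition into $d^2/4+d$ unit vectors, always $(2,3/d)$-visible with strength $\frac12$. The $d$ coordinate vectors are always components. For every unit $b$, the probability that any other component $a$ has $|\langle a,b\rangle|\ge d^{-1/20}$ is at most $d^{\,2-(\log_2d)/8}$.

(b) For all $\eta\in(0,1)$ and $n\le d/2$, there are a tensor $T$ and random orthonormal $a_1,\dots,a_n$ with $\|T-T_0\|=\eta$, such that for every unit $b$ and $\tau>0$,
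$$\Pr\big[\max_i|\langle a_i,b\rangle|\ge(1-\eta^2)^{1/4}+\tau\big]\le2n\,e^{-d\tau^2/4}.$$

The proof of (a) also shows that Theorem 1.4 needs lists of size $d^{\Omega(\log d)}$.

The covering theorem has a consequence for the injective norm $\|X\|_{\rm inj}=\max\langle X,x_1\otimes x_2\otimes x_3\otimes x_4\rangle$, where the maximum is over unit vectors.

**Corollary 1.8.** If the three square reshapings of $X\in(\mathbb R^d)^{\otimes4}$ have spectral norm at most $1$, then $\|X\|_{\rm inj}$ can be approximated within $\pm\varepsilon$ in randomized time $d^{\mathrm{poly}(1/\varepsilon)\log d}$.

Our lower bounds concern recovery of the hidden components. They do not show that finding *some* decomposition is hard, and we leave open whether Corollary 1.8 holds in polynomial time. The example of Theorem 1.2 has $n<d$, although its components lie within $2\varepsilon$ of a space of dimension $O(\sqrt n)$.

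### 1.2 Related works

| Algorithm | Assumption | Noise | Time |
|---|---|---|---|
| [MSS16], [SS17] | orthonormal | small constant | polynomial |
| [HSS19] | $\sigma,\mu=\Theta(1)$ | $O(\kappa^2)$ | polynomial |
| Proposition 1.3 | $\sigma,\mu=\Theta(1)$ | $O(\kappa)$, optimal | polynomial |
| Theorem 1.6 | visible, $C=O(1)$ | $(1-\Omega(1))\lambda$, optimal | $d^{O(\log d)}$, optimal |

**Algebraic and spectral methods.** The lift-and-round structure of our algorithm comes from [HSS19]. Rounding by Gaussian contraction under spectral constraints is developed in [MSS16, SS17]. Algorithms for generic tensors of rank $\Theta(d^2)$ [JLV23, DWW25] rely on full-rank conditions analogous to $\kappa>0$.

**Convex programming.** The quasi-polynomial algorithm of [BKS15] needs an input tensor whose order grows with $\|\sum a_ia_i^\top\|$. The robust overcomplete algorithm of [MSS16] has an algebraic condition number of its own. Jha, Mazzali and Xu [JMX26] trade time for rank beyond $d^2$, for noiseless random tensors.

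**Injective norms.** Efficient additive approximations are known when the error is measured in the Frobenius or LOCC norm [BCY11, BKS14, Mal26]. The Frobenius norm can exceed the norm in Corollary 1.8 by a factor $d$. For the $1$ versus $1-\varepsilon$ problem with only one reshaping bounded, the algorithms of [BKS17, AHR26] take time $\exp(\tilde O(\sqrt d))$.

**Codes and designs.** Chaining copies of $T$ is inspired by the long chains of Kothari and Manohar for locally correctable codes [KM24a, KM24b]. The code of quadratic polynomials over $\mathbb F_4$, checked along lines, is the extremal example in [KM24b]. Our examples also use Kerdock sets and their mutually unbiased bases [DG75, CCKS97]. Using copies of a vector to control an operator is reminiscent of [LMR14].

## 2 Overview

**Gaussian rounding.** Take matrices $M_1,\dots,M_d$ of size $D$. The vectors $(\langle p,M_ur\rangle)_u$ can be listed in time $D^{O(1)}$, provided the variances $\sum_u\|M_ur\|^2$ and $\sum_u\|M_u^\top p\|^2$ are bounded. If the $M_u$ are obtained by fixing one index of $T$, a variance can be as large as $d$.

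**Lifting.** We let a probe vector interact, through $T$, with $O(\log d)$ fresh copies of $x$. This approximately measures $T_x$ on the probe. We then keep only the outcomes that report a large eigenvalue.

Since $\|T_x\|_F\le\|T\|$, the large eigenvalues span a space of bounded dimension. A probe that never enters this space is accepted with probability $1/\mathrm{poly}(d)$, which cancels the factor $d$. A probe can also be scattered into the space. The symmetry of $T$ bounds the total mass that arrives this way. The lifted operator does not depend on $x$, so one rounding procedure serves every slice.

**Lower bounds.** Suitable unions of mutually unbiased bases have a fourth moment with far more symmetries than the bases themselves. A random symmetry then hides the components. For Theorem 1.2 we also attach small extra coordinates, which repair $\sigma$ and $\kappa$ while nearly preserving the symmetry.

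## 3 Preliminaries

We assume $d\ge2$. We work in real arithmetic and treat eigendecomposition and semidefinite programming as polynomial-time primitives. We identify $x\otimes y$ with $xy^\top$, and write $\Phi$ for the identity matrix viewed as a vector.

The entrywise product is written $\circ$. By Schur's theorem, if $X,Y\succeq0$ and $X$ has diagonal entries at most $1$, then $0\preceq X\circ Y\preceq\|Y\|\,\mathrm{Id}$.

**Harmonic part.** For a symmetric matrix $M$, let $S_M$ be the symmetric tensor obtained by summing the six distinct mode permutations of $\mathrm{Id}\otimes M$. On symmetric matrices,
$$S_M(X)=\mathrm{Tr}(X)M+\mathrm{Tr}(MX)\,\mathrm{Id}+2(MX+XM).$$
Define
$$T^\circ=T-S_M,\qquad M=\frac1{d+4}\Big(T(\mathrm{Id})-\frac{\mathrm{Tr}\,T(\mathrm{Id})}{2d+4}\,\mathrm{Id}\Big).$$
This $M$ is the unique choice with $T^\circ(\mathrm{Id})=0$. If $P_0$ projects onto the traceless symmetric matrices, then $T^\circ=P_0T^\circ P_0$. Hence
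$$\|T^\circ\|\le\|P_0TP_0\|+4\|M\|,\qquad\|(S_M)_x\|\le6\|M\|.\tag{3.1}$$
Since $\|T(\mathrm{Id})\|_F\le\sqrt d\,\|T\|$, we have $\|M\|\le2\|T\|/\sqrt d$, and so
$$\|T^\circ\|\le(1+8/\sqrt d)\,\|T\|.\tag{3.2}$$

**Unbiased bases.** Orthonormal bases of $\mathbb R^m$ are *mutually unbiased* if $\langle u,v\rangle^2=1/m$ for $u,v$ in different bases. When $m$ is a power of $4$, there are $m/2+1$ such bases [CCKS97].

**Fact 3.1.** Let $u$ range over $L$ mutually unbiased bases of $\mathbb R^m$, and put $y_u=u^{\otimes2}-\Phi/m$. Then $\Pi=\sum_uy_uy_u^\top$ is an orthogonal projector of rank $L(m-1)$, and $\sum_uu^{\otimes4}=\Pi+L\,\Phi\Phi^\top/m$.

*Proof.* For one basis, $\sum u^{\otimes4}$ is a rank-$m$ projector whose range contains $\Phi$. Removing that direction leaves $\sum y_uy_u^\top$. For $u,v$ in different bases, $\langle y_u,y_v\rangle=0$. ∎

**Probability.** We use Hoeffding's bounds and the following results.

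**Fact 3.2** [Bal97]. If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|b\|\le1$, then $\Pr[|\langle b,u\rangle|\ge\tau]\le2e^{-k\tau^2/2}$.

**Fact 3.3** [Tro12]. All matrices below are symmetric and $D\times D$.

(a) For fixed $M_u$, independent standard Gaussians $g_u$, and real $s$,
$$\mathbb E\,\mathrm{Tr}\exp\Big(s\sum_ug_uM_u-\tfrac{s^2}2\sum_uM_u^2\Big)\le D.$$
This follows by iterating Corollary 3.3 there, which states that $\mathbb E\,\mathrm{Tr}\,e^{H+X}\le\mathrm{Tr}\,e^{H+\log\mathbb Ee^X}$ for fixed $H$.

(b) For independent centered $X_i$ with $\|X_i\|\le B$ and $\|\sum\mathbb EX_i^2\|\le v$,
$$\Pr\big[\|\textstyle\sum X_i\|\ge t\big]\le2D\exp\big(-t^2/(2v+2Bt/3)\big).$$

## 4 Lifting

The lifted operator acts on $\mathbb R^d\otimes(\mathbb R^d)^{\otimes N}$. Mode $0$ is the probe, and $T^{(s)}$ denotes $T$ acting on modes $0$ and $s$.

> **Algorithm 1: LIFT$(T,q)$**
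>
> *Input:* a symmetric tensor with $\|T\|\le1$, and an integer $q\ge5$.
>
> 1. Set $\ell=\lceil2\ln(dq)\rceil$, $L=q\ell$, $N=2qL$ and $J=(q+2)L$.
> 2. Let $G_s(z)=\frac{1+z}2\mathrm{Id}+\frac{z-1}2T^{(s)}$. Expand $U(z)=G_N(z)\cdots G_1(z)=\sum_{j=0}^Nz^jU_j$.
> 3. Let $h=\mathbf 1_{\{J,\dots,J+N-1\}}*\beta*\beta$, where $\beta$ is the uniform distribution on $\{0,\dots,L-1\}$.
>
> *Output:* $K=\sum_jh(j)U_j$.

The running time is $d^{O(N)}$. For a unit vector $x$, define the Hilbert seminorm
$$\|X\|_x^2=\sum_{u\le d}\|X(e_u\otimes x^{\otimes N})\|^2 .$$
The point of the next lemma is that (c) does not depend on $d$.

**Lemma 4.1 (Correctness of LIFT).** There is a function $f:[-1,1]\to[0,1]$, with $f(\lambda)\ge1-q^{-2}$ for $\lambda\ge5/q$, such that for every unit $x$:

(a) $\|K\|\le\sqrt{2q}$;

(b) $\langle v\otimes x^{\otimes N},K(u\otimes x^{\otimes N})\rangle=\langle v,f(T_x)u\rangle$ for all $u,v\in\mathbb R^d$;

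(c) $\|K\|_x\le4q^2$.

*Proof.* **The filter.** We have $0\le h\le1$. Also $h(j)=0$ for $j<J$, and $h(j)=1$ for $(q+4)L\le j\le N$.

Write $\hat h(z)=\sum_jh(j)z^{-j}$, and let $\mathbb E_z$ average over the unit circle. Then $K=\mathbb E_z\,\hat h(z)U(z)$, and $\hat h=\hat{\mathbf 1}\hat\beta^2$, where $\mathbf 1$ is the indicator in step 3. The factors satisfy
$$|\hat\beta|\le1,\qquad\mathbb E_z|\hat\beta|^2=1/L,\qquad\mathbb E_z|\hat{\mathbf 1}|^2=N,\qquad|z-1|\,|\hat{\mathbf 1}|\le2.$$
Therefore, using Cauchy–Schwarz for the first bound,
$$\mathbb E_z|\hat h|\le\sqrt{N/L}=\sqrt{2q},\qquad\mathbb E_z|z-1||\hat h|\le2/L.\tag{4.1}$$

Each $G_s(z)$ is normal, with eigenvalues $1-p+pz$ for $p\in[0,1]$. It is thus a contraction when $|z|=1$. This proves (a).

**One interaction.** Extend $x=x_0$ to an orthonormal basis $x_0,\dots,x_{d-1}$, and write $T(u\otimes x)=\sum_bA_bu\otimes x_b$. Since $T$ is a symmetric tensor, each $A_b$ is a symmetric matrix and $A_0=T_x$. Since $\|T\|\le1$, we have $\sum_bA_b^2\preceq\mathrm{Id}$ and $\|A_0\|_F\le1$. Now
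$$G(z)(u\otimes x)=\sum_bC_bu\otimes x_b,\qquad C_b=\tfrac{1+z}2\,\delta_{b0}\,\mathrm{Id}+\tfrac{z-1}2A_b .$$

Each mode $s\ge1$ is used once, so the compression of $U(z)$ to $\mathbb R^d\otimes x^{\otimes N}$ is $C_0^N$. This gives (b) with
$$f(\lambda)=\mathbb E\,h\big(\mathrm{Bin}(N,\tfrac{1+\lambda}2)\big).$$
For $\lambda\ge5/q$ the binomial has mean at least $(q+5)L$. Hoeffding's inequality gives $1-f(\lambda)\le e^{-2L^2/N}=e^{-\ell}\le q^{-2}$.

For (c), consider the positive map $\Psi(\rho)=\sum_bC_b\rho C_b^*$. If $B_1,\dots,B_N$ are orthogonal projectors on the probe, then
$$\|G_NB_N\cdots G_1B_1\|_x^2=\mathrm{Tr}\,\rho_N,\quad\text{where }\rho_0=\mathrm{Id},\ \ \rho_s=\Psi(B_s\rho_{s-1}B_s).\tag{4.2}$$
Indeed, both sides equal $\sum_{b_1,\dots,b_N}\|C_{b_N}B_N\cdots C_{b_1}B_1\|_F^2$.

When $|z|=1$, we have $\sum_bC_b^*C_b\preceq\mathrm{Id}$, because $G(z)$ is a contraction. Each $C_b$ is normal, because $A_b$ is symmetric. So $\sum_bC_bC_b^*\preceq\mathrm{Id}$ as well. In other words,
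$$\mathrm{Tr}\,\Psi(\rho)\le\mathrm{Tr}\,\rho\ \text{ for }\rho\succeq0,\qquad\Psi(\mathrm{Id})\preceq\mathrm{Id}.\tag{4.3}$$

**Splitting by the first visit.** Let $\Pi$ project onto the eigenvectors of $A_0$ with eigenvalue above $1/q$, and let $\Pi'=\mathrm{Id}-\Pi$. Since $\|A_0\|_F\le1$, we have $\mathrm{Tr}\,\Pi\le q^2$. Telescoping gives $U=W+\sum_{s=1}^NX_s$, where
$$W=(G_N\Pi')\cdots(G_1\Pi'),\qquad X_s=G_N\cdots G_s\,\Pi\,(G_{s-1}\Pi')\cdots(G_1\Pi').$$

**Paths that visit $\Pi$.** Let $|z|=1$. By (4.2) and (4.3), $\|X_1\|_x^2\le\mathrm{Tr}\,\Pi\le q^2$.

For $s\ge2$, the argument of the $(s-1)$st application of $\Psi$ is at most $\Pi'$, by the second part of (4.3). Later steps do not increase the trace, by the first part. Hence
$$\|X_s\|_x^2\le\mathrm{Tr}\,\Pi\Psi(\Pi')=\frac{|z-1|^2}4\sum_b\|\Pi A_b\Pi'\|_F^2\le\frac{|z-1|^2q^2}4 .$$
Together with (4.1), this gives
$$\Big\|\mathbb E_z\,\hat h\sum_sX_s\Big\|_x\le q\sqrt{2q}+\frac{qN}{L}=q\sqrt{2q}+2q^2.\tag{4.4}$$

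**Paths that avoid $\Pi$.** Write $W(z)=\sum_jz^jW_j$. Now take $|z|^2=e^t$ with $t>0$. By convexity, $|1-p+pz|^2\le1-p+pe^t$ for $p\in[0,1]$. Apply this to the eigenvalues of $G(z)$ and compress to $\mathbb R^d\otimes x$:
$$\sum_bC_b^*C_b\preceq\mathrm{Id}+(e^t-1)\frac{\mathrm{Id}+A_0}2 .$$

On the range of $\Pi'$, the right side is at most $1-p_0+p_0e^t$, where $p_0=\frac12(1+1/q)$. Parseval's identity on this circle, (4.2) and Hoeffding's lemma give
$$\sum_je^{tj}\|W_j\|_x^2\le d\,(1-p_0+p_0e^t)^N\le d\,e^{Np_0t+Nt^2/8}.$$
Since $J=Np_0+L$, the choice $t=4L/N$ yields $\sum_{j\ge J}\|W_j\|_x^2\le de^{-\ell}$. By Cauchy–Schwarz,
$$\Big\|\sum_jh(j)W_j\Big\|_x^2\le Nde^{-\ell}=2q^2(\ell e^{-\ell/2})(de^{-\ell/2})\le2q .$$
Adding (4.4) gives $\|K\|_x\le(q+1)\sqrt{2q}+2q^2\le4q^2$. ∎

## 5 Rounding

Lemma 4.1 controls a variance only on the vectors $x^{\otimes N}$. We therefore subtract a variance penalty from the Gaussian contraction before taking its top eigenvector.

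Let $M_1,\dots,M_k$ be real $D_1\times D_2$ matrices, and let $D=D_1+D_2$. For unit vectors $p,r$, put $w(p,r)=(\langle p,M_ur\rangle)_{u\le k}$. Call the pair *$R$-tame* if
$$\sum_u\|M_ur\|^2\le R^2\qquad\text{and}\qquad\sum_u\|M_u^\top p\|^2\le R^2 .$$

**Lemma 5.1.** Let $R\ge1>\varepsilon>0$, and suppose $\|w(p,r)\|\le R$ for all unit $p,r$. In time $\mathrm{poly}(k)\,D^{O(R^4/\varepsilon^4)}$ one can compute a list that, with probability $0.99$, has a point within $\varepsilon$ of $w(p,r)$ for every $R$-tame pair.

The list consists of independent runs of the following procedure.

> **Algorithm 2: ROUND**
>
> Let $\bar M_u=\begin{pmatrix}0&M_u\\M_u^\top&0\end{pmatrix}$, $V=\sum_u\bar M_u^2$, $\gamma=\varepsilon/3$ and $s=\sqrt{2\ln(4D)}/R$.
>
> 1. Draw $g\sim\mathcal N(0,\mathrm{Id}_k)$. Compute a unit eigenvector $\zeta$ for the largest eigenvalue of $H(g)=\sum_ug_u\bar M_u-\frac s2V$.
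> 2. Record the sample $w=(\langle\zeta,\bar M_u\zeta\rangle)_u$.
>
> *Output:* the average of $\lceil4R^2/\gamma^2\rceil$ independent samples.

*Proof.* Every sample has norm at most $R$. Fix a tame pair, and let $w_0=w(p,r)$ and $\zeta_0=(p,r)/\sqrt2$. Then $\langle\zeta_0,H(g)\zeta_0\rangle\ge\langle g,w_0\rangle-sR^2/2$.

We claim that for every unit vector $e$, one sample satisfies
$$\Pr\big[\langle e,w_0-w\rangle\le\gamma\big]\ge\tfrac1{16}(4D)^{-2R^2/\gamma^2}.\tag{5.1}$$

Suppose first that $g=g_0+te$, where $g_0$ is standard Gaussian and $t=R\sqrt{2\ln(4D)}/\gamma$. Comparing $\zeta$ with $\zeta_0$ gives
$$t\langle e,w_0-w\rangle\le\lambda_{\max}(H(g_0))-\langle g_0,w_0\rangle+sR^2/2 .$$
By Fact 3.3(a) and Markov's inequality, $\lambda_{\max}(H(g_0))\le\ln(4D)/s$ with probability at least $3/4$. Also $\langle g_0,w_0\rangle\ge0$ with probability at least $1/2$. So the right side is at most $t\gamma$ with probability at least $1/4$.

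By Cauchy–Schwarz, an event of probability $\pi$ under $\mathcal N(te,\mathrm{Id})$ has probability at least $\pi^2e^{-t^2}$ under $\mathcal N(0,\mathrm{Id})$. This proves (5.1).

Next we use Blackwell's averaging argument [Bla56]. Let $\Delta_j=\sum_{i\le j}(w_0-w_i)$, where $w_i$ is the $i$th sample. Suppose each $w_j$ satisfies the event in (5.1) with $e$ the direction of $\Delta_{j-1}$ (any direction if $\Delta_{j-1}=0$). By conditioning on earlier samples, this has probability at least $D^{-O(R^4/\varepsilon^4)}$. In that case
$$\|\Delta_j\|^2\le(\|\Delta_{j-1}\|+\gamma)^2+4R^2,$$
and induction gives $\|\Delta_j\|\le j\gamma+2R\sqrt j$. The output is then within $2\gamma$ of $w_0$.

Finally, the set of vectors $w(p,r)$ of tame pairs contains a $\gamma$-net of size at most $(1+2R/\gamma)^k$. A union bound over this net shows that $k\,D^{O(R^4/\varepsilon^4)}$ runs suffice. ∎

## 6 Combining LIFT and ROUND

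*Proof of Theorem 1.4.* Scale so that $\|T\|=1$. Let $q=\lceil5/\varepsilon\rceil$ and $K=\mathrm{LIFT}(T,q)$, and define $M_ur=K(e_u\otimes r)$. By Lemma 4.1(a), all unit $p,r$ satisfy
$$\|w(p,r)\|\le\sqrt{2q},\qquad\sum_u\|M_u^\top p\|^2=\|K^\top p\|^2\le2q.$$

By part (c), the pair $p=v\otimes x^{\otimes N}$, $r=x^{\otimes N}$ is $4q^2$-tame for all unit $v,x$. By part (b), $w(p,r)=f(T_x)v$. If $v$ lies in the span in the statement, this vector is within $q^{-2}\le\varepsilon/4$ of $v$.

Apply Lemma 5.1 with accuracy $\varepsilon/4$ and normalize the nonzero outputs. Normalizing at most doubles the distance to $v$. The running time follows from $D\le2d^{N+1}$ and $N=O(q^2\log(dq))$. ∎

*Proof of Theorem 1.6.* Put $\eta'=(1+8/\sqrt d)\eta$. By (3.2), $\|E^\circ\|\le\eta'\lambda$, and so $\|T^\circ\|\le(C+9)\lambda$. For a component $a$, write
$$A=(T^\circ)_a/\lambda=aa^\top+Z+F,\qquad\|Z\|\le\xi,\quad\|F\|_F\le\eta'.$$
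If $T^\circ=0$, then $\xi+\eta'\ge1$ and the claim is trivial. Otherwise apply Theorem 1.4 to $T^\circ$ with $\varepsilon'=\varepsilon/(6(C+9))$. Let $\delta=\varepsilon'\|T^\circ\|/\lambda\le\varepsilon/6$.

Let $a'$ be the projection of $a$ onto the eigenvectors of $A$ with eigenvalue at least $\delta$. Set $X=aa^\top-a'a'^\top$ and $y=\sqrt{1-\|a'\|^4}$. Then
$$\|X\|_F=y,\qquad\langle X,aa^\top\rangle=y^2,\qquad\langle X,A\rangle\le\delta,\qquad|\langle X,Z\rangle|\le2\xi.$$
It follows that $y^2\le\delta+2\xi+\eta'y$. Since $2\eta'y\le\eta'^2+y^2$, we get $y^2\le\eta'^2+2\delta+4\xi$.

If $a'=0$ the claim is again trivial. Otherwise some listed $b$ is within $\varepsilon'$ of $a'/\|a'\|$, and
$$\langle a,b\rangle^4\ge1-y^2-4\varepsilon'\ge1-\eta'^2-4\xi-\varepsilon.\qquad∎$$

*Proof of Corollary 1.8.* Let $T$ be the symmetric tensor over $\mathbb R^{4d}$ with $\langle T,x^{\otimes4}\rangle=\langle X,x_1\otimes x_2\otimes x_3\otimes x_4\rangle$ for $x=(x_1,\dots,x_4)$. It is an average of mode permutations of a copy of $X$, so $\|T\|\le1$. Its maximum on the sphere is $\nu=\|X\|_{\rm inj}/16$, and a maximizer $x$ satisfies $T_xx=\nu x$.

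Run Theorem 1.4 with $\varepsilon'=\varepsilon/64$. Either $\nu<\varepsilon'$, or some listed $b$ is within $\varepsilon'$ of $x$ and has value at least $\nu-4\varepsilon'$. Output $16$ times the best listed value, or $0$ if that is larger. ∎

### 6.1 Polynomial time at noise $O(\kappa)$

*Proof of Proposition 1.3.* Let $\theta=4\sqrt{\mu/\sigma}/\kappa$. We search for a matrix $Q$ on $(\mathbb R^d)^{\otimes2}$ and a matrix $B$ on $(\mathbb R^d)^{\otimes5}$. Define $d^3\times d^2$ matrices $M_u$ by $\langle p,M_ur\rangle=(B(r\otimes p))_u$. The constraints are:

1. $0\preceq Q\preceq\mathrm{Id}$ and $TQT\preceq\eta^2\,\mathrm{Id}$;
2. $\|\psi-B\psi\|^2\le\theta^2\langle\psi,(Q\otimes\mathrm{Id})\psi\rangle$ for all symmetric 5-tensors $\psi$;
3. $\sum_uM_uM_u^\top$ and $\sum_uM_u^\top M_u$ have norm at most $\mu/\sigma$.

By Schur complements, this is a semidefinite program of polynomial size.

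**Feasibility.** Let $\tilde a_i$ be the basis of $\mathrm{Span}(a_i^{\otimes2})$ dual to the $a_i^{\otimes2}$. Its Gram matrix has norm at most $1/\sigma$. Let $Q$ project onto the orthogonal complement of this span, and let
$$B=\sum_ia_i^{\otimes5}(\tilde a_i\otimes a_i^{\otimes3})^\top.$$
Constraint 1 holds because $QT=QE$. The two sums in constraint 3 are
$$\sum_{i,j}\langle a_i,a_j\rangle^5\langle\tilde a_i,\tilde a_j\rangle\,a_i^{\otimes3}(a_j^{\otimes3})^\top\qquad\text{and}\qquad\sum_{i,j}\langle a_i,a_j\rangle^8\,\tilde a_i\tilde a_j^\top.$$
Schur's theorem bounds both norms by $\mu/\sigma$.

For constraint 2, let $\rho=\|(Q\otimes\mathrm{Id})\psi\|$ and write
$$y=\psi-(Q\otimes\mathrm{Id})\psi=\sum_ia_i^{\otimes2}\otimes c_i.$$
Each $c_i=(\tilde a_i^\top\otimes\mathrm{Id})\psi$ is a symmetric 3-tensor. Let $c_i'$ be its part orthogonal to $a_i$ in the first mode, and put $y'=\sum_ia_i^{\otimes2}\otimes c_i'$.

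Both $y-y'$ and $\psi$ are fixed by $P_{2,3}$. So Definition 1.1, applied for each value of the last two indices, gives $\kappa\|y'\|\le\rho$. Also $\sigma\sum\|c_i'\|^2\le\|y'\|^2$.

Next, $y-y'-B\psi=\sum_ia_i^{\otimes3}\otimes f_i$, where $f_i$ is the part of $(a_i^\top\otimes\mathrm{Id})c_i$ orthogonal to $a_i^{\otimes2}$. The symmetry of $c_i$ gives $\|f_i\|^2\le2\|c_i'\|^2$. Since $\kappa,\sigma\le1\le\mu$,
$$\|\psi-B\psi\|\le\rho+(1+\sqrt{2\mu/\sigma})\,\rho/\kappa\le\theta\rho .$$

**Rounding.** Take any feasible $(Q,B)$. Since $a_i^{\otimes2}=(T-E)\tilde a_i$, constraint 1 gives $\|Q^{1/2}a_i^{\otimes2}\|\le2\eta/\sqrt\sigma$. By constraint 2,
$$\|a_i^{\otimes5}-Ba_i^{\otimes5}\|\le8\sqrt\mu\,\eta/(\kappa\sigma).$$

By constraint 3, Lemma 5.1 applies with $R=\sqrt{\mu/\sigma}$ and every pair is tame. It lists a vector $w$ within $\delta=8\sqrt\mu\,\eta/(\kappa\sigma)+\varepsilon/2$ of $a_i^{\otimes5}$.

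Reshape each listed $w$ to a $d\times d^4$ matrix and output its top left singular vector $b$. For the $w$ above,
$$\|(\mathrm{Id}-bb^\top)w\|_F\le\|(\mathrm{Id}-a_ia_i^\top)w\|_F\le\delta.$$
Hence $\|(\mathrm{Id}-bb^\top)a_i\|\le2\delta$. ∎

## 7 Lower bounds

### 7.1 Noise of order $\kappa$ hides every component

*Proof of Theorem 1.2.* **The bases.** Take $L=m/2+1$ mutually unbiased bases of $\mathbb R^m$. Let their vectors $u_i$ be the columns of $A$, and let $t(i)$ be the basis containing $u_i$. Let $W_{ij}=1$ if $t(i)=t(j)$, and $W_{ij}=0$ otherwise. Then $AA^\top=L\,\mathrm{Id}$, so $N=\mathrm{Id}-A^\top A/L$ is a projector with $AN=0$.

Choose $e$ in the first basis and $e'$ in the second, signed so that $\langle e,e'\rangle>0$. Sign the vectors of the first basis to correlate positively with $e'$. Sign all other vectors to correlate positively with $e$. Each basis now sums to $\sqrt m\,e'$ or to $\sqrt m\,e$.

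**The components.** Put
$$s=m^{-1/4}\le\varepsilon,\qquad\alpha=1-s^2-\varepsilon^2\ge\tfrac12,\qquad\beta^2=\alpha+\varepsilon^2/L\le1.$$
Let $U$ be a uniformly random orthogonal map of $\mathbb R^m$ that fixes $e$ and $e'$. In $\mathbb R^m\oplus\mathbb R^L\oplus\mathbb R^{mL}$, define
$$a_i^U=\beta\,Uu_i\oplus z_i,\qquad z_i=s\,e_{t(i)}\oplus\varepsilon Ne_i .$$
The Gram matrix of the $z_i$ is $\Gamma=s^2W+\varepsilon^2N$. The Gram matrix of the $a_i^U$ is
$$H=\alpha A^\top A+s^2W+\varepsilon^2\,\mathrm{Id}.$$
It has unit diagonal and does not depend on $U$.

**The parameters $\sigma$ and $\mu$.** We have $(A^\top A)^{\circ2}=\mathrm{Id}-W/m+\mathbf 1\mathbf 1^\top/m$. By Schur's theorem,
$$H^{\circ2}\succeq\alpha^2(A^\top A)^{\circ2}+W/m\succeq\alpha^2\,\mathrm{Id},$$
so $\sigma\ge1/4$. Comparing entries gives
$$H^{\circ3}=\mathrm{Id}+s^6(W-\mathrm{Id})+\frac{\alpha^3}m(A^\top A-\mathrm{Id}),$$
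so $\mu\le1+m^{-1/2}+\frac12\le2$.

**The parameter $\kappa$.** The vectors $x_i=\sqrt\alpha\,u_i\oplus s\,e_{t(i)}\oplus\varepsilon e_i$ also have Gram matrix $H$. They differ from the $a_i^U$ by an orthogonal map, so we may compute with them.

Let $y=\sum x_i\otimes x_i\otimes c_i$ with $c_i\perp x_i$, and let $\omega=\frac12\|y-P_{2,3}y\|$. Contract the first mode of $y-P_{2,3}y$ with $0\oplus0\oplus e_i$. The result is $\varepsilon(x_i\otimes c_i-c_i\otimes x_i)$. Summing squared norms over $i$ gives
$$\sum_i\|c_i\|^2\le2\omega^2/\varepsilon^2 .$$

In the rest of this proof $\Phi$ is the identity of $\mathbb R^m$. Split $y=y_1+y_2$, where
$$y_1=\frac\alpha m\Phi\otimes\sum_ic_i,\qquad y_2=\sum_i\Big(x_i^{\otimes2}-\frac\alpha m\Phi\Big)\otimes c_i .$$
The vectors in parentheses have Gram matrix $H^{\circ2}-\alpha^2\mathbf 1\mathbf 1^\top/m$. This matrix is block diagonal, with nonnegative entries and row sums at most $2$. Thus $\|y_2\|\le2\omega/\varepsilon$.

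Also $\langle y_1,P_{2,3}y_1\rangle\le\|y_1\|^2/m$, so
$$\|y_1\|\le\|y_1-P_{2,3}y_1\|\le2\omega+2\|y_2\|.$$
Altogether $\|y\|\le2\omega+6\omega/\varepsilon\le7\omega/\varepsilon$. Hence $\kappa\ge\varepsilon/7$.

**The noise.** The tensor $T^U=\sum_i(a_i^U)^{\otimes4}$ reshapes to $XX^\top$ with $X=\beta^2Y+C+R+Z$. The $i$th columns of $Y$, $C$, $R$ and $Z$ are, in order,
$$(Uu_i)^{\otimes2}-\Phi/m,\qquad\beta(Uu_i\otimes z_i+z_i\otimes Uu_i),\qquad\beta^2\Phi/m,\qquad z_i^{\otimes2}.$$

The following terms of $XX^\top$ do not depend on $U$.

- Terms involving only $R$ and $Z$.
- The term $YY^\top$. By Fact 3.1 it is a projector of rank $m(m+1)/2-1$, so it projects onto all traceless symmetric matrices over $\mathbb R^m$.
- The term $YR^\top$. It vanishes, because $YW=0$ and hence $Y\mathbf 1=0$.
- The term $CR^\top$. It depends on $U$ only through $U\sum_iu_iz_i^\top$. Since $AN=0$, every column of $\sum_iu_iz_i^\top$ is a multiple of $e$ or $e'$.

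For the remaining terms, Schur's theorem gives
$$C^\top C=2\beta^2(A^\top A)\circ\Gamma\preceq2(s^2+\varepsilon^2)\,\mathrm{Id},$$
$$Z^\top Z=W/m+2s^2\varepsilon^2(1-1/L)\,\mathrm{Id}+\varepsilon^4N^{\circ2}\preceq W/m+3\varepsilon^4\,\mathrm{Id}.$$
So $\|C\|\le2\varepsilon$ and $\|Z\|\le5/4$. Since $YW=0$ and $\|Y\|=1$, we also have $\|YZ^\top\|\le\sqrt3\,\varepsilon^2\le\varepsilon$.

The part of $T^U$ that depends on $U$ therefore has norm at most
$$2\|YC^\top\|+2\|YZ^\top\|+\|CC^\top\|+2\|CZ^\top\|\le4\varepsilon+2\varepsilon+2\varepsilon+5\varepsilon=13\varepsilon .$$
Hence $\|T^U-T^{\mathrm{Id}}\|\le26\varepsilon$.

**Hiding.** Delete the two components with $u_i\in\{e,e'\}$. They do not depend on $U$, so the last bound is unaffected. Deleting components cannot worsen $\sigma$, $\mu$ or $\kappa$. Let $T$ be the resulting tensor for $U=\mathrm{Id}$.

Each remaining $u_i$ has a projection of length at most $2/\sqrt m\le\varepsilon$ onto $\mathrm{Span}(e,e')$. Also $\|z_i\|\le\sqrt2\,\varepsilon$. So $a_i^U$ is a fixed vector of norm at most $3\varepsilon$, plus a vector of norm at most $1$ with uniformly random direction in a space of dimension $m-2$. Fact 3.2 and a union bound finish the proof. ∎

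### 7.2 A visible tensor with $d^{\Omega(\log d)}$ decompositions

Let $r$ be even, let $d=4^r$, and index coordinates by $\mathbb F_4^r$. Define a symmetric tensor $\Lambda$ as follows. An entry is $1$ if its four indices coincide, $\frac12$ if they are the four points of an affine line, and $0$ otherwise.

On a symmetric matrix, $\Lambda$ fixes the diagonal. It exchanges the entry at two distinct points with the entry at the other two points of their line. It sends antisymmetric matrices to zero. So $\|\Lambda\|=1$, and the fixed space of $\Lambda$ has dimension $d+d(d-1)/4$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_4$. For a polynomial $g$ of degree at most $2$, put $a_g=d^{-1/2}(\chi(g(z)))_z$. Such a polynomial sums to zero on every line. Thus the four entries of $a_g$ on a line have positive product, and
$$\Lambda(a_ga_g^\top)=a_ga_g^\top.\tag{7.1}$$
The coordinate vectors satisfy the same identity.

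For an alternating $r\times r$ matrix $B$ over $\mathbb F_4$, let
$$\mathcal B_B=\Big\{a_g:\ g(z)=\sum_{i<j}B_{ij}z_iz_j+\xi\cdot z,\ \ \xi\in\mathbb F_4^r\Big\}.$$
This is an orthonormal basis, and it is unbiased with the coordinate basis.

**Fact 7.1.** If $a\in\mathcal B_B$ and $a'\in\mathcal B_{B'}$, then $\langle a,a'\rangle^2\le4^{-\mathrm{rank}(B+B')}$. Equality holds when $B+B'$ is nonsingular.

*Proof.* Let $g$ be the sum of the two polynomials. Then
$$\langle a,a'\rangle^2=\mathbb E_{z,h}\,\chi(g(z+h)+g(z))=\mathbb E_h\,\chi(g(h))\,\mathbf 1[(B+B')h=0].\qquad∎$$

The next fact is classical [DG75]. We include its short proof.

**Fact 7.2.** There is a set $\mathcal K$ of $d/4$ alternating matrices whose pairwise differences are nonsingular.

*Proof.* Identify $\mathbb F_4^r$ with $F\oplus\mathbb F_4$, where $F=\mathbb F_{4^{r-1}}$. Let $\mathrm{tr}:F\to\mathbb F_4$ be the trace. It fixes $\mathbb F_4$ because $r-1$ is odd. For $t\in F$, the form
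$$B_t((y,c),(y',c'))=\mathrm{tr}(ty)\,\mathrm{tr}(ty')+\mathrm{tr}(t^2yy')+c\,\mathrm{tr}(ty')+c'\,\mathrm{tr}(ty)$$
is alternating.

Suppose $(y,c)$ lies in the radical of $B_t+B_u$ with $t\ne u$. Varying $c'$ gives $\mathrm{tr}((t+u)y)=0$. Varying $y'$ then gives $(t+u)y=\mathrm{tr}(ty)+c$. This element lies in $\mathbb F_4$ and has trace zero, so it is zero. Hence $y=0$ and $c=0$. ∎

*Proof of Theorem 1.7(a).* Choose a uniformly random alternating matrix $B$. The components are the coordinate basis together with the bases $\mathcal B_{B+B'}$ for $B'\in\mathcal K$. These $d/4+1$ bases are mutually unbiased.

**The tensor does not depend on $B$.** With $\Pi$ as in Fact 3.1, the projector $\Pi+\Phi\Phi^\top/d$ has rank
$$(d/4+1)(d-1)+1=d+d(d-1)/4.$$
By (7.1) its range lies in the fixed space of $\Lambda$, which has the same dimension. So it acts on symmetric matrices as $(\mathrm{Id}+\Lambda)/2$. Fact 3.1 now gives
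$$T=\sum_ia_i^{\otimes4}=\tfrac12\Lambda+\tfrac18S_{\mathrm{Id}}.$$

**Visibility.** Since $\Lambda(\mathrm{Id})=\mathrm{Id}$, we have $2T^\circ=\Lambda-S_{\mathrm{Id}}/(2d+4)$. By (3.1) and (7.1), the components are $(2,3/d)$-visible with strength $\frac12$.

**Hiding.** Fix a unit vector $b$. Call an alternating matrix *exposed* if its basis contains a vector $a$ with $|\langle a,b\rangle|\ge d^{-1/20}$. Choose a maximal set of exposed matrices whose pairwise differences have rank above $r/4$. Let $k$ be its size, and choose one such vector $a$ for each member.

By Fact 7.1, the Gram matrix of these vectors has norm at most $1+kd^{-1/8}$. Thus $kd^{-1/10}\le1+kd^{-1/8}$, which gives $k\le2d^{1/10}$ for large $d$.

By maximality, every exposed matrix differs from a chosen one by an alternating matrix of rank at most $r/4$. Such a difference is a sum of $\lfloor r/8\rfloor$ matrices of the form $uv^\top+vu^\top$, so there are at most $4^{r^2/4}$ of them. The fraction of alternating matrices that are exposed is therefore at most
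$$2d^{1/10}\cdot4^{r^2/4-r(r-1)/2}=2d^{\,3/5-r/4}.$$
Each $B+B'$ is uniformly distributed. A union bound over $\mathcal K$ gives probability at most $d^{\,2-r/4}$, and $r=\frac12\log_2d$. ∎

By (7.1), a list satisfying Theorem 1.4 for $\Lambda$ must approximate every $a_g$. It therefore has $d^{\Omega(\log d)}$ elements.

### 7.3 Accuracy

*Proof of Theorem 1.7(b).* Let $T=\sum_{i\le n}e_i^{\otimes4}$ and $p=\sqrt{1-\eta^2}$. Choose uniformly random orthonormal vectors $z_1,\dots,z_n$ in the span of $e_{n+1},\dots,e_d$. Set $a_i=\sqrt p\,e_i+\sqrt{1-p}\,z_i$.

The planes $\mathrm{Span}(e_i^{\otimes2},a_i^{\otimes2})$ are mutually orthogonal. On each plane, $T-T_0$ is the difference of the projectors onto two unit vectors with inner product $p$. Its norm is therefore $\sqrt{1-p^2}=\eta$.

Finally, $|\langle b,a_i\rangle|\le\sqrt p+|\langle b,z_i\rangle|$. Apply Fact 3.2 in dimension $d-n\ge d/2$. ∎

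## 8 Visibility of orthonormal and random tensors

**Lemma 8.1.** Orthonormal vectors are $(2,6/d)$-visible with strength $1$. If $n\le d^2\,\mathrm{polylog}\,d$, then $n$ independent uniform unit vectors are $(\tilde O(1),\tilde O(d^{-1/2}))$-visible with strength $1$, with probability $1-o(1)$. Here $\tilde O$ hides powers of $\log d$.

*Proof.* Let $M$ be the matrix in the definition of $T_0^\circ$. For orthonormal vectors, $\|T_0\|=1$, $(T_0)_{a_i}=a_ia_i^\top$ and $\|M\|\le1/(d+4)$. The claim follows from (3.1).

For random vectors, put $\beta=n/(d(d+2))=\tilde O(1)$. We apply Fact 3.3(b) three times.

First, $P_0T_0P_0$ is a sum of independent positive semidefinite matrices of norm at most $1$, with total mean $2\beta P_0$. So its norm is $\tilde O(1)$.

Second, $\|\sum a_ia_i^\top-\frac nd\mathrm{Id}\|=\tilde O(\sqrt d)$. This gives $\|M-\frac\beta2\mathrm{Id}\|=\tilde O(d^{-1/2})$. By (3.1), $\|T_0^\circ\|=\tilde O(1)$, and $(S_M)_{a_i}$ is within $\tilde O(d^{-1/2})$ of $\beta(\mathrm{Id}+2a_ia_i^\top)$.

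Third, condition on $a_i$ and consider
$$(T_0)_{a_i}-a_ia_i^\top=\sum_{j\ne i}\langle a_i,a_j\rangle^2a_ja_j^\top .$$
Each term has mean $(\mathrm{Id}+2a_ia_i^\top)/(d(d+2))$ and a second moment of norm at most $15/d^3$. By Fact 3.2, we may truncate each term at norm $(\log d)^2/d$, changing probabilities and means by $d^{-\omega(1)}$. The sum is then within $\tilde O(d^{-1/2})$ of $\beta(\mathrm{Id}+2a_ia_i^\top)$, simultaneously for all $i$. Subtracting $(S_M)_{a_i}$ finishes the proof. ∎
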